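# Unlabelled Sensing with Chosen Priors: Algorithm and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlabelled sensing when an expert supplies $m$ correct correspondences and the decoder chooses which ones after seeing the data. Without such priors, recovering every $d$-dimensional vector from permuted generic measurements requires $2d$ of them. We show that as many as $d-2$ correspondences fixed in advance do not lower this number, whereas a single chosen correspondence lowers it to $\lceil 3d/2\rceil$. In general, if at most $k$ measurements are permuted, then $d+\lceil\min\{d,(m+2)(k-1)\}/(m+1)\rceil$ measurements suffice. This count is exactly optimal when $d\ge(m+1)^2+2$ and is always optimal to within one measurement. For unrestricted permutations, no sensing matrix improves on it by more than two. We also find the threshold for randomly drawn correspondences. Finally, we give a greedy query rule whose error is at most a constant times the noise level, uniformly over all unknown vectors.

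## I. Introduction

A linear system can be solved by least squares when one knows which measurement belongs to which row of the sensing matrix. In unlabelled sensing, this information is missing or partly wrong, and the measurements arrive in an unknown order. Point matching, record linkage and header-free sensor networks all produce data of this kind.

The basic question is how many measurements $N$ determine a vector in $\mathbb R^d$. Unnikrishnan et al. [1] proved that $N=2d$ random measurements determine every vector. Han et al. [2], Dokmanić [3], and Peng and Tsakiris [4] gave other proofs and extensions, and [4] also establishes local stability under noise. For a generic vector, $d+1$ measurements are enough [5], but an error bound that is uniform over vectors requires uniqueness for all of them. Slawski and Ben-David [6] studied permutations that move at most $k$ entries. In that model, Ota and Imaizumi [7] prove identifiability when $N\ge d+2k$.

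Sresth, Rajwade and Mulleti [8] observed that an expert can often annotate a few correspondences by hand. They bounded the error of an estimator that uses $m<d$ such priors, and later treated sparse vectors [9]. In both works the annotated rows are given. Zhang et al. [10] optimize the choice of trusted rows in regression with outliers, but their game fixes that choice before the data are corrupted. An expert, however, usually starts work after the data have been collected, and can be told where to look. This raises a question: how many measurements does a correspondence save if the decoder may choose it?

In this paper, we answer this question to within one measurement for all parameters, and exactly for $m$ up to about $\sqrt d$. For unrestricted permutations, the threshold $2d$ becomes $d+\lceil d/(m+1)\rceil$. The whole gain comes from the choice, since prescribed correspondences leave the threshold at $2d$. To our knowledge, no earlier result guarantees recovery of every vector under every permutation below $2d$ generic measurements from a bounded number of correspondences.

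Resolving a list of candidates with side information is an idea from coding theory [11]. In particular, Kopparty et al. [12] prune a low-dimensional affine space of candidates using random coordinates, and Soleymani et al. [13] prune it using a few trusted evaluations. We borrow this step. Our main work is to bound the dimension sharply when *every* measurement may be misplaced, and to construct matching ambiguous observations.

Section II describes the model and the algorithm. Section III states the bounds, and Section IV evaluates them in an example. Section V concludes, and the Appendix contains the proofs.

## II. Problem Formulation

Let $x_0\in\mathbb R^d$ be unknown, and let $A\in\mathbb R^{N\times d}$ with $N\ge d\ge2$. We observe
$$y=P_0Ax_0+\epsilon, \tag{1}$$
where $P_0$ is an unknown permutation matrix. We write $r=N-d$ for the number of surplus measurements and make the following assumptions.

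- **(A1)** The entries of $A$ are i.i.d. standard Gaussian.
- **(A2)** $\|\epsilon\|_2\le\eta$ for a known $\eta\ge0$.
- **(A3)** $P_0$ belongs to the set $\mathcal P_k$ of permutation matrices that move at most $k$ entries, where $2\le k\le N$. The value $k=N$ imposes no restriction.
- **(A4)** An expert answers $m$ queries, where $0\le m\le d-2$. A query names a row of $A$, and the answer is the index of the entry of $y$ produced by that row.

The unknowns $x_0$, $P_0$ and $\epsilon$ may depend on $A$. The bound on $m$ excludes a trivial case: the sum of the measurements is unaffected by $P_0$, so $d-1$ answers already give $d$ linear equations.

We call the priors *prescribed* if the queried rows depend only on $A$, as in [8]. They are *random* if the rows are drawn independently and uniformly. They are *chosen* if each row may depend on $A$, $y$ and the earlier answers. *Universal recovery* means that, when $\eta=0$, the decoder returns $x_0$ for every $x_0\in\mathbb R^d$ and every $P_0\in\mathcal P_k$.

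Let $V$ be the column space of $A$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Our decoder always asks about the row whose value is least certain.

**Algorithm 1.**

1. Set $\mathcal L_0=\{P\in\mathcal P_k:\|\Pi P^{\mathrm T}y\|_2\le\eta\}$.
2. For $t=1,\dots,m$, query a row $j_t$ that attains
$$\Delta_t=\max_j\ \max_{P,P'\in\mathcal L_{t-1}}\big|(P^{\mathrm T}y-P'^{\mathrm T}y)_j\big|, \tag{2}$$
and let $\mathcal L_t$ consist of the members of $\mathcal L_{t-1}$ that agree with the answer.
3. Return $\tilde x=A^\dagger\tilde P^{\mathrm T}y$ for any $\tilde P\in\mathcal L_m$.

The algorithm enumerates $\mathcal P_k$, so it runs in polynomial time only for fixed $k$. Our concern is the number of measurements and annotations it needs.

## III. Theoretical Guarantees

The threshold for chosen priors is governed by
$$r_m=\left\lceil\frac{\min\{d,\ (m+2)(k-1)\}}{m+1}\right\rceil. \tag{3}$$

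**Theorem 1 (Chosen priors).** *Consider (1) under (A1)–(A4), with $\eta=0$ and chosen priors. Statements (a) and (b) hold with probability one, and (c) holds for every $A$ of full column rank.*

*(a) If $N\ge d+r_m$, then Algorithm 1 achieves universal recovery. It can also be achieved with a single batch of $m$ queries computed from $A$ and $y$.*

*(b) If $N\le d+r_m-2$, then universal recovery is impossible. It is also impossible for $N=d+r_m-1$ if $mr_m+3\le d$, which holds whenever $d\ge(m+1)^2+2$.*

*(c) If $r+2\le\min\{k,\ d/(m+1)\}$, then universal recovery is impossible.*

The next theorem treats priors that are selected without looking at $y$.

**Theorem 2 (Prescribed and random priors).** *Consider (1) under (A1)–(A4) with $\eta=0$. With probability one over $A$, the following hold.*

*(a) For any $m\le d-2$ prescribed rows, universal recovery is possible if and only if $N\ge d+\min\{d,2k-2\}$. This remains true if $P_0$ is known to leave those rows in place.*

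*(b) Let $r\ge1$, and draw any number $m$ of random rows. For every $x_0$ and $P_0$, the probability that $y$ and the answers fail to determine $x_0$ is at most*
$$\frac dr\Big(\frac dN\Big)^m. \tag{4}$$
*If $r+2\le\min\{k,d\}$, then for some $x_0$ and $P_0$ the probability that they do determine $x_0$ is at most*
$$\Big\lfloor\frac d{r+2}\Big\rfloor^{-1}\Big(\frac N{d-2}\Big)^m. \tag{5}$$

The gain from chosen priors persists under noise.

**Theorem 3 (Stability).** *Consider (1) under (A1)–(A4). In each case below, Algorithm 1 satisfies*
$$\|\tilde x-x_0\|_2\le\frac{1+2\cdot3^{m+1}\sqrt N\,\kappa}{\sigma_{\min}(A)}\,\eta \tag{6}$$
*simultaneously for all $x_0$, $P_0$, $\eta$ and $\epsilon$.*

*(a) If $N\ge d+r_m$, this holds with probability one for some finite $\kappa=\kappa(A)$.*

*(b) Let $n=\min\{N,(m+2)k\}$ and $0<\delta\le1$. If $(m+1)r\ge(1+\delta)n$, this holds with $\kappa=N^{(m+17)/\delta}$, with probability at least $1-e^{-N/2}-N^{-n}$.*

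We make four observations about these results.

1. For $m=0$ and $k=N$, we recover the $2d$ theorem of [1]. For $m=0$ and small $k$, the exact threshold is $d+2k-2$. Prescribed priors change neither number. This is consistent with [8], which bounds the estimation error for a fixed vector as labelled rows are added.

2. Let $k=N$, and let $r$ and $d/r$ tend to infinity. The number of annotations needed is $d-1$ for prescribed priors, $(1+o(1))\frac dr\log\frac dr$ for random priors, and $(1+o(1))\frac dr$ for chosen priors. The second figure follows from (4) and (5), and the third from Theorem 1(a) and (c).

3. The second term in (3) is a permutation analogue of the generalized Singleton bound, which generic codes attain [14], [15]. Treating mismatches as arbitrary outliers, those results give the sufficient condition $r\ge(m+2)k/(m+1)$. The first term has no such counterpart, since it applies even when no measurement is in its correct place.

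4. For $k=N$, Theorem 1(c) shows that every sensing matrix needs $N\ge d+r_m-2$. Designing the matrix can therefore save at most two measurements.

## IV. Numerical Illustration

Table I evaluates the thresholds at $d=100$, the dimension used in the simulations of [8]. The condition $mr_m+3\le d$ holds in every cell, so each entry is the exact minimum.

**Table I.** Smallest $N$ that allows universal recovery when $d=100$.

| Priors | $k$ | $m=0$ | $m=1$ | $m=2$ | $m=4$ | $m=9$ |
|---|---|---|---|---|---|---|
| Prescribed | $N$ | 200 | 200 | 200 | 200 | 200 |
| Chosen | $N$ | 200 | 150 | 134 | 120 | 110 |
| Prescribed | 20 | 138 | 138 | 138 | 138 | 138 |
| Chosen | 20 | 138 | 129 | 126 | 120 | 110 |

With 110 fully shuffled measurements, nine chosen annotations determine every vector. The same guarantee requires 99 prescribed annotations.

## V. Conclusion

We determined how many measurements unlabelled sensing needs when the decoder selects its known correspondences. With $m$ chosen correspondences, the surplus for unrestricted permutations falls from $d$ to about $d/(m+1)$, and a greedy rule attains this with an error proportional to the noise. Up to $d-2$ prescribed correspondences give no reduction. Two questions remain open: the single value $N=d+r_m-1$ when $mr_m+3>d$, and whether the same trade-off can be attained stably in polynomial time for large $k$.

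## Appendix

With probability one, the entries of $A$ are algebraically independent over $\mathbb Q$. We assume this throughout, except in Theorem 1(c) and Lemma 4. In the noiseless case, a *candidate* is a vector $Ry\in V$ with $R\in\mathcal P_k$. It equals $Ax$ for a unique $x$, and $(x,R^{\mathrm T})$ explains $y$. A *cycle on* a block $B$ of rows is a permutation matrix that permutes $B$ in a single cycle and fixes all other rows. The proofs rely on Lemmas 1–5, which follow them.

### Proof of Theorem 1

Put $q=m+1$.

*(a)* We have $qr\ge\min\{d,(q+1)(k-1)\}$. By Lemma 2, the affine hull of the candidates has dimension at most $m$. Hence there are at most $m$ coordinates onto which this hull projects injectively. Querying these rows reveals the corresponding entries of $Ax_0$, and so identifies it. The claim about Algorithm 1 is Theorem 3(a) with $\eta=0$.

*(b)* We fix a suitable $y$, run any strategy on it, and answer every query by saying that the row is in place. It suffices to find two distinct candidates whose permutations agree with all the answers.

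If $r=0$, take $y$ with distinct entries. At least two rows are not queried, and we use the identity and the transposition of these two rows.

Now suppose that $1\le r<r_m$ and
$$m(r+1)+3\le d. \tag{7}$$
The inequality $r<r_m$ gives $qr+1\le\min\{d,(q+1)(k-1)\}$. Also $q+1\le qr+1\le(q+1)r$. We can therefore choose integers $b_0,\dots,b_q$ with
$$1\le b_t\le\min\{k-1,r\},\qquad \sum_t b_t=qr+1. \tag{8}$$
By (7), $\sum_t(b_t+1)=m(r+1)+3+r\le N$, so there are disjoint blocks $B_t$ of sizes $b_t+1\le k$. Lemma 3 gives a vector $y$ and cycles $R_t$ on $B_t$ such that the $m+2$ vectors $R_ty$ are distinct candidates. The queries meet at most $m$ blocks, so two of these cycles agree with all the answers.

It remains to check (7). If $1\le r\le r_m-2$, then $(m+1)(r+1)\le d-1$, which implies (7). If $r=r_m-1$, then (7) is the assumption $mr_m+3\le d$. To derive this assumption from $d\ge(m+1)^2+2$, note that the left side of (7) is at most $(m+1)^2+2$ when $r\le m+1$, and at most $(m+1)r+1\le d$ when $r\ge m+2$.

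*(c)* Lemma 4 gives $y\in V$ and at least $m+1$ disjoint blocks of size $r+2\le k$. Answer the queries as above. Some block is not queried, and its cycle and the identity yield distinct candidates that agree with all the answers. ∎

### Proof of Theorem 2

*(a)* Sufficiency is Theorem 1(a) with no queries. For necessity, the case $r=0$ is handled as above, so let $1\le r<\min\{d,2k-2\}$. Choose $b_0,b_1$ as in (8) with $q=1$. There are $N-m\ge r+2$ rows that are not prescribed. Among them, choose blocks of sizes $b_0+1$ and $b_1+1$ that share exactly one row. A zero-sum vector supported on a single row vanishes, so Lemma 3 applies. It gives two distinct candidates whose permutations fix every prescribed row.

*(b)* Let $\mathcal C_t$ be the set of candidates that agree with $Ax_0$ in the first $t$ rows drawn, and let $q_t$ be its affine dimension. By Lemma 2, $q_0<d/r$, and there are at least $q_tr$ rows in which the members of $\mathcal C_t$ do not all agree. Drawing such a row lowers the dimension. Hence
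$$\mathbb E[q_{t+1}\mid\mathcal C_t]\le q_t-\frac{q_tr}{N}=\frac dN\,q_t.$$
The bound (4) follows from $\mathbb P(q_m\ge1)\le\mathbb E q_m$.

For (5), take $y=Ax_0$ from Lemma 4, with $P_0=I$. Let $X$ be the number of blocks that contain no drawn row. The vector $x_0$ is determined only if $X=0$. With $\beta=(r+2)/N$, we have $\mathbb EX=\lfloor d/(r+2)\rfloor(1-\beta)^m$. Two given blocks are both missed with probability $(1-2\beta)^m\le(1-\beta)^{2m}$, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\mathbb P(X=0)\le1/\mathbb EX$, which is (5). ∎

### Proof of Theorem 3

Put $q=m+1$. Define $\Delta_q$ and $j_q$ from $\mathcal L_m$ by (2), without making another query, and write $\Delta=\Delta_q$. Every list contains $P_0$, and $\Delta_1\ge\dots\ge\Delta_q$. We have
$$\tilde x-x_0=A^\dagger(\tilde P-P_0)^{\mathrm T}y+A^\dagger P_0^{\mathrm T}\epsilon,$$
so $\|\tilde x-x_0\|_2\le(\sqrt N\Delta+\eta)/\sigma_{\min}(A)$. It suffices to prove
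$$\Delta\le2\cdot3^q\kappa\eta, \tag{9}$$
and we may assume that $\Delta>0$.

For $t=1,\dots,q$, the triangle inequality gives $P_t\in\mathcal L_{t-1}$ such that $u_t=(P_t-P_0)^{\mathrm T}y/\Delta_t$ has magnitude at least $1/2$ in row $j_t$. Moreover, $\|u_t\|_\infty\le1$, and $u_t$ vanishes in rows $j_1,\dots,j_{t-1}$. For $w=\sum_tc_tu_t$, row $j_t$ therefore gives
$$|c_t|\le2\Big(\|w\|_\infty+\sum_{s<t}|c_s|\Big).$$
By induction on $t$,
$$\|c\|_1\le3^q\Big\|\sum_tc_tu_t\Big\|_2\qquad\text{for all }c\in\mathbb R^q. \tag{10}$$

*(a)* The linear map $z\mapsto(\Pi P_t^{\mathrm T}z)_{t=0}^q$ is bounded below on the orthogonal complement of its kernel, and there are finitely many such maps. Since $\|\Pi P_t^{\mathrm T}y\|_2\le\eta$ for all $t$, there is a constant $\kappa=\kappa(A)$ and a vector $y'$ with $\|y-y'\|_2\le\kappa\eta$ and $P_t^{\mathrm T}y'\in V$ for all $t$.

By Lemma 2, these $q+1$ vectors are affinely dependent. Thus $\sum_{t\ge1}c_t(P_t-P_0)^{\mathrm T}y'/\Delta_t=0$ for some $c\ne0$. Subtracting this from $\sum_tc_tu_t$ gives
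$$\Big\|\sum_tc_tu_t\Big\|_2\le\frac{2\kappa\eta}{\Delta}\|c\|_1.$$
Together with (10), this proves (9).

*(b)* By (10), the vectors $u_t$ are linearly independent. On the event of Lemma 5, their span contains a unit vector $w=\sum_tc_tu_t$ with $\|\Pi w\|_2\ge1/\kappa$. Since $\|\Pi u_t\|_2\le2\eta/\Delta$, inequality (10) gives $1/\kappa\le2\cdot3^q\eta/\Delta$. This is (9). ∎

### Lemmas

A subspace of $\mathbb R^N$ is *defined over* a subfield $\mathbb K\subseteq\mathbb R$ if it has a basis in $\mathbb K^N$. Transcendence degrees are taken over $\mathbb Q$. The first lemma is the standard dimension count for matrices of a given rank.

**Lemma 1.** *Let $r\ge1$. Let $U$ be a subspace of dimension $u$ defined over a field of transcendence degree at most $\tau$, and put $g=\dim(U\cap V)$. Then*
$$g(r-u+g)\le\tau.$$
*In particular, $ur\le\tau$ if $U\subseteq V$, and $\dim\Pi U=\min\{u,r\}$ if $U$ is defined over $\mathbb Q$.*

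*Proof.* Split $A$ into its first $d$ rows $A'$ and its remaining rows $A''$, and put $F=A''(A')^{-1}$. Since $\mathbb Q(A)=\mathbb Q(A',F)$, the entries of $F$ are algebraically independent. Choose a real $r\times r$ matrix $S$ with entries algebraically independent over $\mathbb Q(A)$. Then $H=S[F,\ -I]$ has kernel $V$, and $\mathbb Q(H)=\mathbb Q(S,F)$ has transcendence degree $rN$.

Let $\mathbb K$ be the given field, and let $T$ be an invertible matrix over $\mathbb K$ whose first $u$ columns span $U$. The first $u$ columns of $HT$ have rank $u-g$. By the vanishing of a Schur complement, $g(r-u+g)$ of their entries are rational functions of the others. Hence $\mathbb K(HT)$ has transcendence degree at most $\tau+rN-g(r-u+g)$. It contains $\mathbb Q(H)$, which proves the inequality. The special cases are $g=u$ and $\tau=0$. ∎

**Lemma 2.** *Let $r,q\ge1$, $y\in\mathbb R^N$ and $R_0,\dots,R_q\in\mathcal P_k$. Suppose that the vectors $v_t=R_ty$ lie in $V$ and are affinely independent. Let $\nu$ be the number of rows in which they do not all agree. Then*
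$$\text{(i) } qr\le\nu,\qquad\text{(ii) } qr<(q+1)(k-1),\qquad\text{(iii) } qr<d.$$

*Proof.* Let $D\subseteq V$ be the span of the differences $v_t-v_0$. It has dimension $q$. Note that $y\ne0$.

*(i)* All the $v_t$ have the same multiset of entries, and they agree outside $\nu$ rows. They therefore have the same multiset of entries in those rows. The space $D$ is defined over the field generated by these $\nu$ numbers, and Lemma 1 applies.

*(ii)* Each $v_t-y$ has sum zero and at most $k$ nonzero entries. Thus all entries of these vectors are integer combinations of at most $(q+1)(k-1)$ numbers, not all zero. Dividing by a nonzero one shows that $D$ is defined over a field of transcendence degree less than $(q+1)(k-1)$. Apply Lemma 1.

*(iii)* Suppose first that the $v_t$ are linearly independent. Their span has dimension $q+1$ and is defined over the field generated by $N-1$ ratios of entries of $y$. Lemma 1 gives $(q+1)r\le N-1$, that is, $qr<d$.

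Otherwise there is a nontrivial relation $\sum_tc_tv_t=0$. By affine independence $\sum_tc_t\ne0$, so we may take $\sum_tc_t=1$. Put $M=\sum_tc_tR_t$, and let $\mathbf1$ be the all-ones vector. Then
$$My=0,\qquad M\mathbf1=\mathbf1,\qquad\mathbf1^{\mathrm T}M=\mathbf1^{\mathrm T},$$
and consequently $\mathbf1^{\mathrm T}y=0$. Let $\rho$ be the rank of $M$, and let $\gamma$ be the transcendence degree of $\mathbb Q(c)$. The kernel of $M$ is defined over $\mathbb Q(c)$ and has dimension $N-\rho$. Hence some nonzero multiple of $y$ has its entries in a field of transcendence degree at most $\gamma+N-\rho-1$. Lemma 1, applied to $D$, gives
$$qr\le N-1-(\rho-\gamma). \tag{11}$$

*Case $\gamma=0$.* No column of $M$ is zero, so the supports of $\rho$ rows that span its row space cover all $N$ columns. Each row has at most $q+1$ nonzero entries, so $\rho\ge N/(q+1)$. Now (11) gives $qr<qN/(q+1)$. This means $(q+1)r<N$, or $qr<d$.

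*Case $\gamma\ge1$.* Choose algebraically independent coefficients $c_{t_1},\dots,c_{t_\gamma}$ and extend them to a transcendence basis of $\mathbb Q(c,y)$. In characteristic zero, the partial derivatives with respect to these coefficients extend to derivations $\partial_1,\dots,\partial_\gamma$ of $\mathbb Q(c,y)$. Applying $\partial_i$ entrywise to $My=0$, $\sum_tc_t=1$ and $\mathbf1^{\mathrm T}y=0$ gives
$$\sum_t(\partial_ic_t)v_t=-M\,\partial_iy,\qquad\sum_t\partial_ic_t=0,\qquad\mathbf1^{\mathrm T}\partial_iy=0. \tag{12}$$
The coefficient vectors $\partial_ic$ are linearly independent, because $(\partial_ic_{t_j})_{i,j}$ is the identity matrix, and each has sum zero. By affine independence, the $\gamma$ vectors $\sum_t(\partial_ic_t)v_t$ are linearly independent. They lie in $V$, and by (12) they also lie in $U=M(\mathbf1^\perp)$. Thus $g=\dim(U\cap V)\ge\gamma\ge1$.

The space $U$ is defined over $\mathbb Q(c)$. It has dimension $\rho-1$, since $M$ fixes $\mathbf1$ and preserves $\mathbf1^\perp$. Lemma 1 yields
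$$g(r-\rho+1+g)\le\gamma\le g.$$
Dividing by $g$ gives $r\le\rho-g\le\rho-\gamma$. Substituting in (11), we obtain $qr\le N-1-r=d-1$. ∎

For a block $B$, let $Z(B)$ be the space of zero-sum vectors supported on $B$. It is defined over $\mathbb Q$ and has dimension $|B|-1$. If $R$ is a cycle on $B$, then $R-I$ has image $Z(B)$ and kernel $Z(B)^\perp$.

**Lemma 3.** *Let $r,q\ge1$, and let $R_t$ be a cycle on a block $B_t$ of size $b_t+1$, for $t=0,\dots,q$. Suppose that $1\le b_t\le r$, that $\sum_tb_t=qr+1\le d$, and that the sum of the spaces $Z(B_t)$ is direct. Then there is a vector $y$ such that $R_0y,\dots,R_qy$ are distinct elements of $V$.*

*Proof.* The conditions $\Pi e_0=\dots=\Pi e_q$, with $e_t\in Z(B_t)$, amount to $qr$ homogeneous linear equations in $qr+1$ unknowns. Take a nonzero solution. By Lemma 1, $\Pi$ is injective on each $Z(B_t)$, so every $e_t$ is nonzero. The $e_t$ are distinct because the sum is direct.

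The map $y\mapsto((R_t-I)y)_{t=0}^q$ has kernel $K=(\sum_tZ(B_t))^\perp$, of dimension $N-qr-1\ge r$. By counting dimensions, it maps onto $\prod_tZ(B_t)$. We can therefore choose $y$ with $R_ty=y+e_t$ for all $t$. Since $K$ is defined over $\mathbb Q$, Lemma 1 gives $\Pi K=V^\perp$. Adding an element of $K$ to $y$, we arrange that $\Pi y=-\Pi e_0$. Then $\Pi R_ty=0$ for every $t$. ∎

**Lemma 4.** *Let $A$ be any matrix of full column rank, and put $b=\lfloor d/(r+2)\rfloor$. There are disjoint blocks $B_1,\dots,B_b$ of size $r+2$, cycles $R_t$ on $B_t$, and a vector $y\in V$ such that $R_ty\in V\setminus\{y\}$ for all $t$.*

*Proof.* Choose $d$ linearly independent rows of $A$, and take the blocks among them. Since $Z(B_t)$ has dimension $r+1$, it contains a nonzero vector $e_t\in V$. The equation $(R_t-I)y=e_t$ is solvable and involves only the entries of $y$ in $B_t$. Any values on the $d$ chosen rows extend to a vector in $V$, so some $y\in V$ solves all $b$ equations. ∎

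The last lemma uses two published facts. First, for $s\ge n\ge2$, any $s$ real polynomials of degree at most $\ell$ in $n$ variables realize at most $(50\ell s/n)^n$ sign patterns in $\{-,0,+\}^s$ [16, Theorem 6.2.1]. Second, an $r\times N$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|_2>\sqrt r+\sqrt N+a)\le e^{-a^2/2}$ for $a>0$ [17].

**Lemma 5.** *Assume the hypotheses of Theorem 3(b), and put $q=m+1$. With probability at least $1-e^{-N/2}-N^{-n}$, every $q$-dimensional space of the form*
$$D=\operatorname{span}\{(R_t-R_0)y:1\le t\le q\},\qquad y\in\mathbb R^N,\quad R_0,\dots,R_q\in\mathcal P_k,$$
*contains a unit vector $w$ with $\|\Pi w\|_2\ge N^{-(q+16)/\delta}$.*

*Proof.* The hypotheses imply $N\ge n\ge3$ and $q\le N$. Put $L=\lceil N^{(q+16)/\delta}\rceil$, and let $Q_D$ be the orthogonal projection onto $D$.

Fix $R_0,\dots,R_q$. The matrix $E$ with columns $(R_t-R_0)y$ depends linearly on at most $n$ entries of $y$. The entries of $Q_D=E(E^{\mathrm T}E)^{-1}E^{\mathrm T}$ lie in $[-1,1]$ and have the form $f_{ij}/h$, where $h=\det(E^{\mathrm T}E)>0$ and $f_{ij},h$ are polynomials of degree at most $2q$. Consider the polynomials $Lf_{ij}-ah$ for all $i,j$ and all integers $|a|\le L$. There are $N^2(2L+1)\le3N^2L$ of them, so they realize at most $(100N^3L)^n$ sign patterns. Two spaces with the same pattern have projections that differ by at most $1/L$ in each entry, and hence by at most $N/L$ in operator norm.

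Choose one representative space for each tuple of permutations and each pattern that occurs. Since $|\mathcal P_k|\le N^k\le N^n$, there are at most $(100N^{q+4}L)^n$ representatives. They do not depend on $A$.

By rotation invariance, we may realize $V$ as the kernel of an $r\times N$ standard Gaussian matrix $G$, so that $G=G\Pi$. Except with probability $e^{-N/2}$, we have $\|G\|_2\le3\sqrt N$. In that case, if some $D$ has $\|\Pi Q_D\|_2<N/L$, then its representative $D'$ satisfies
$$\|GQ_{D'}\|_2\le\zeta:=6N^{3/2}/L\le1.$$
For fixed $D'$, the restriction of $G$ to $D'$ has $qr$ independent standard Gaussian entries in an orthonormal basis. This event therefore has probability at most $\zeta^{qr}\le\zeta^{(1+\delta)n}$. Summing over the representatives and using $3600\le N^8$, we bound the total probability by
$$\big(100N^{q+4}L\cdot36N^3L^{-1-\delta}\big)^n\le\big(N^{q+15}L^{-\delta}\big)^n\le N^{-n}.$$
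Outside these two exceptional events, every $D$ has $\|\Pi Q_D\|_2\ge N/L\ge N^{-(q+16)/\delta}$. ∎

## References

[1] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[2] D. Han, F. Lv, and W. Sun, "Recovery of signals from unordered partial frame coefficients," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018.

[3] I. Dokmanić, "Permutations unlabeled beyond sampling unknown," *IEEE Signal Process. Lett.*, vol. 26, 2019.

[4] L. Peng and M. C. Tsakiris, "Homomorphic sensing of subspace arrangements," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021.

[5] M. C. Tsakiris, L. Peng, A. Conca, L. Kneip, Y. Shi, and H. Choi, "An algebraic-geometric approach for linear regression without correspondences," *IEEE Trans. Inf. Theory*, vol. 66, no. 8, 2020.

[6] M. Slawski and E. Ben-David, "Linear regression with sparsely permuted data," *Electron. J. Stat.*, vol. 13, no. 1, 2019.

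[7] H. Ota and M. Imaizumi, "Finite-sample inference for sparsely permuted linear regression," arXiv:2601.14872, 2026.

[8] G. Sresth, A. Rajwade, and S. Mulleti, "Unlabelled sensing with priors: Algorithm and bounds," arXiv:2309.01397, 2023.

[9] G. Sresth, S. Mulleti, and A. Rajwade, "Unlabelled compressive sensing under sparse permutation and prior information," *Trans. Mach. Learn. Res.*, 2025.

[10] X. Zhang, X. Zhu, and P.-L. Loh, "Provable training set debugging for linear regression," arXiv:2006.09009, 2020.

[11] V. Guruswami, "List decoding with side information," in *Proc. IEEE Conf. Computational Complexity*, 2003.

[12] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, "Improved decoding of folded Reed–Solomon and multiplicity codes," in *Proc. FOCS*, 2018.

[13] M. Soleymani, R. E. Ali, H. Mahdavifar, and A. S. Avestimehr, "List-decodable coded computing: Breaking the adversarial toleration barrier," arXiv:2101.11653, 2021.

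[14] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," in *Proc. STOC*, 2020.

[15] J. Brakensiek, S. Gopi, and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," in *Proc. STOC*, 2023.

[16] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
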